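# Undecidability of Consumer Choice in a Closed Economy with Two Strategic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Simple Closed Model of Deshpande and Sohoni, labor classes produce goods with fixed technologies and spend their wages in a linear Fisher market. In the associated *consumer choice game*, classes misreport their utilities in order to move wages. We study this game when designated classes may report any linear utility and the others are sincere. We show that it is universal: every game on cubes with continuous, rational, piecewise-linear payoffs is reproduced, with its mixed Nash equilibria, by an economy with a triangular technology matrix. We then prove two undecidability theorems about exact mixed Nash equilibria, with two strategic classes and a fixed number of goods. If reports must be strictly positive, no algorithm decides whether a Nash equilibrium exists. If zeros are allowed, no algorithm decides whether some Nash equilibrium lifts a given class from under 1% to over 99% of total income, or all of them leave it under 1%. The results hold for every measurable rule of selection among market equilibria.

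## 1 Introduction

Campaigns for fair trade and local purchase rest on the belief that organized consumers can change what workers earn. To evaluate such a campaign, one must follow a change in spending through prices and production to wages, and then allow for the response of other organized groups. This paper asks whether that calculation can be done, given complete knowledge of the economy.

Deshpande and Sohoni [8] give a precise setting for the question. Their *Simple Closed Model* (SCM) couples a production linear program, whose dual variables are wages, with a Fisher market in which the wages are spent. In their *consumer choice game* (CCG), the strategy of a labor class is the utility vector it expresses. They analyze two-class economies, and a three-class market for soaps in which two classes are strategic. They conclude that consumer choice can redistribute wages, and ask for a study of payoffs and of the existence of Nash equilibria in general economies.

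We take up these questions for the game in which some classes are strategic and the rest are sincere. The strategic classes may report any linear utility over all goods. We first show that this game can reproduce any rational piecewise-linear game on cubes. We then show that, with two strategic classes, an exact mixed Nash equilibrium can be forced to describe the entire run of a computer program. As a result, existence of a Nash equilibrium is undecidable when reports must be positive. When zeros are allowed, it is undecidable whether any Nash equilibrium achieves a redistribution, even one of almost all income. We do not settle the variant in which every class is strategic.

The CCG extends the Fisher market game of Adsul et al. [1], which has fixed budgets and always has a pure Nash equilibrium when all buyers are strategic. Welfare in that game is studied in [2], and misreporting in exchange economies in [14]. Roberts and Sonnenschein [17] gave examples without equilibrium in which strategic firms face a competitive sector. Our universality theorem is in the spirit of the Sonnenschein–Mantel–Debreu theorem [7] and of Datta's theorem on sets of Nash equilibria [6].

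Markets have been made to compute before. Competitive equilibria of Leontief economies encode bimatrix games [4] and polynomial equations [9]. We borrow the idea of arithmetic gadgets from this literature, and that of a large trader who regulates prices from [3]. In those constructions all agents take prices as given. Here a strategic class can buy any good inside a gadget. It can also place bids that cost nothing until its opponent deviates. Our main task is to show that such behavior creates no new equilibria.

Undecidability of Nash equilibrium problems is known for games with infinitely many discrete strategies [15] and for stochastic games of infinite duration [19]. Competitive equilibria can be non-computable for general computable utilities [16]. The games here are played once, in a finite linear economy whose market equilibria are the solutions of finitely many polynomial inequalities. We know of no earlier undecidability theorem for a market game of this kind.

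Section 2 recalls the model. Section 3 builds technologies under which wages are prescribed affine functions of prices. Section 4 proves universality, and Section 5 proves the two undecidability theorems. Section 6 concludes with the scope of the results and what remains open.

## 2 The SCM model

### 2.1 The basic notation and assumptions

- There are $m$ labor classes and $n$ goods. Class $i$ has $Y_i>0$ units of labor.
- One unit of good $j$ needs $T_{ij}\ge 0$ units of the labor of class $i$. No column of $T$ is zero.
- Class $i$ expresses the utility $\sum_j u_{ij}x_{ij}$, where the row $u_i\ge0$ is nonzero. It *values* good $j$ if $u_{ij}>0$.
- Prices, quantities, wages and allocations are $p,q,w,X$. The income of class $i$ is $W_i=w_iY_i$.

Economies will be inputs to algorithms, so we take their data to be rational and drop the general-position assumption of [8]. Reports may be real.

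### 2.2 Equilibrium in SCM

**Definition 2.1.** A nonnegative tuple $(p,q,w,X)$ is an *SM equilibrium* if the following hold.

1. *Production.* $Tq\le Y$, with equality for classes with $w_i>0$. Also $wT\ge p$, with equality for goods with $q_j>0$.
2. *Market clearing.* $\sum_i x_{ij}=q_j$ and $\sum_j p_jx_{ij}=W_i$.
3. *Optimal goods.* Every good valued by some class has a positive price. A class spends only on goods that maximize its bang-per-buck $u_{ij}/p_j$ among those it values.

Raising the price of an unproduced good to its cost preserves these conditions. We therefore assume $p=wT$.

### 2.3 The Consumer Choice Game

An instance consists of $T$, $Y$, a true utility matrix $U^t$, and $k$ designated classes, the *players*. Each player reports a utility row, and the other classes express their true rows. We treat two conventions:

- *nonnegative reports*, where any nonzero $u_i\ge0$ is allowed;
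- *positive reports*, where all entries must be positive, as in [1, Section 3] and [8, Section 5].

A *selection* is a Borel map that assigns an SM equilibrium to each profile of reports. Player $i$ receives $b_i=\sum_j u^t_{ij}x_{ij}$. A *Nash equilibrium* always means an exact equilibrium in mixed strategies, that is, in Borel probability measures on reports.

In general the selection matters. The two-class example of [8, Section 5] is found there to have no Nash equilibrium. At its critical report $\beta=1/4$, however, giving the whole output $(8,2)$ to class 2 at wages $(0,1)$ is also an SM equilibrium, whatever class 1 reports. Selecting it yields a Nash equilibrium. Our theorems hold for every selection.

## 3 Wages as Affine Functions of Prices

This section provides the two components of our economies. Production will supply affine functions, and consumption will supply minima.

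### 3.1 Wage schemes and their technologies

A *wage scheme* consists of the following data.

- A finite set of *signal goods*, each with a ceiling $H_j$. Let $\mathcal B=\prod_j[0,H_j]$.
- A finite set of *programmed classes*, which includes the players. Each of the others has a fixed utility row supported on signal goods.
- For each programmed class $h$, an affine function $\ell_h(p)=c_h+\sum_j\ell_{hj}p_j$ of the signal prices. Let $\overline W_h=\max_{\mathcal B}\ell_h$.
- A number $M$.

We require:

- **(S1)** $\ell_h\ge1$ on $\mathcal B$, for every $h$.
- **(S2)** The sum of $\overline W_i$ over the players is less than $M$.
- **(S3)** $H_j\ge M+\sum_h\overline W_h$, summed over the programmed non-players that value $j$.

To realize a scheme, add a class $Z$, and two classes $S_j,N_j$ for each signal good. We call these added classes the *public*. They share one utility row $P$. The table specifies the goods, where $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

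| Good | Labor per unit | $P$ | $q^*$ |
|---|---|---|---|
| $z$ | 1 of $Z$ | $1$ | $M(1+\sum_jY_{N_j})$ |
| signal $j$ | 1 of $S_j$ | $0$ | $1$ |
| $e_j$ | 1 of $N_j$, 1 of $S_j$, $M$ of $Z$ | $M+H_j$ | $Q_j$ |
| $g_h$ | 1 of $h$, $\ell_{hj}^+$ of each $N_j$, $\ell_{hj}^-$ of each $S_j$, $M$ of $Z$ | $M+\overline W_h$ | $1$ |

The numbers $Q_j\ge1$ are arbitrary, and equal 1 until Section 5.3. Set $Y=Tq^*$. This is well defined, since $Y_{N_j}$ does not involve $q^*_z$. The matrix $T$ is square and triangular.

We call $z,e_j,g_h$ the *staples*. The true utility of each player is 1 for $z$ and 0 for every other good.

### 3.2 The equilibria of a scheme

**Proposition 3.1.** *For every profile of nonnegative reports, an SM equilibrium exists. In every SM equilibrium, scaled so that $p_z=1$:*

1. *each staple $g$ has price $P_g$ and is produced in quantity $q^*_g$;*
2. *the signal prices lie in $\mathcal B$, and each signal good with a positive price is produced in quantity 1;*
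3. *each programmed class $h$ has income $\ell_h(p)$.*

*Proof.* Existence is proved in Appendix A. Take any equilibrium. Staples have positive prices, so we may scale to make $\min_g p_g/P_g=1$ over the staples. Then $w_Z=p_z\ge1$, and only players buy a staple priced above $P_g$. Note that $q_{g_h}\le Y_h=1$.

*Incomes are bounded.* Let $E$ be the set of programmed classes with $w_h>\overline W_h$. For $h\in E$ we have $q_{g_h}=1$ and $p_{g_h}\ge w_h+M>P_{g_h}$. The players therefore spend at least $\sum_{h\in E}(w_h+M)$. By (S2), they earn less than $M+\sum_{h\in E}w_h$. So $E$ is empty, and the players together earn less than $M$.

This has two consequences. By (S3), less than $H_j$ is spent on signal good $j$. Also, the public buys part of any staple with revenue at least $M$, so
$$p_gq_g\ge M\ \Longrightarrow\ p_g=P_g. \tag{1}$$
For a staple other than $z$, the premise holds whenever $q_g\ge1$. For $z$, full employment of $Z$ gives $q_z\ge q^*_z-M\sum_jY_{N_j}=M$. Hence $w_Z=p_z=1$.

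*Signal prices are bounded.* If $w_{N_j}>0$, full employment of $N_j$ gives $q_{e_j}\ge Q_j$, and (1) gives $w_{N_j}+p_j=H_j$. Thus $w_{N_j}\le H_j$ in all cases.

If $q_{e_j}>Q_j$, then (1) gives $p_j\le H_j$. If $q_{e_j}\le Q_j$ and $p_j>0$, full employment of $S_j$ gives $q_j\ge1$, and so $p_j<H_j$. Thus $p_j\le H_j$ in all cases.

*Wages follow the scheme.* Since $p_{g_h}\ge P_{g_h}$,
$$w_h\ \ge\ \overline W_h-\sum_j|\ell_{hj}|H_j\ =\ \min_{\mathcal B}\ell_h\ >\ 0 .$$
So $q_{g_h}=1$ and $p_{g_h}=P_{g_h}$ for every $h$. The labor constraint of $N_j$ now gives $q_{e_j}\le Q_j$, and hence $p_j<H_j$.

From $p_{e_j}\ge P_{e_j}$ we get $w_{N_j}>0$. Therefore $q_{e_j}=Q_j$ and $w_{N_j}=H_j-p_j$, and $q_j=1$ whenever $p_j>0$. Finally,
$$w_h=\overline W_h-\sum_j\ell_{hj}^+(H_j-p_j)-\sum_j\ell_{hj}^-p_j=\ell_h(p).\qquad\square$$

From now on $p_z=1$. The total amount spent on a signal good then equals its price.

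### 3.3 Gates

A *gate* of weight $\lambda\ge1$ has two signal goods $a,o$ and two sincere programmed classes $A,B$. Class $A$ values only $a$. Class $B$ values only $a$ and $o$, with utilities $\lambda$ and $1$. No other sincere class values these goods. We always arrange that $W_A\ge1$ and $W_B\ge\lambda$.

**Lemma 3.2.** *Suppose the players spend a total of $s$ on the goods of a gate. Then both prices are at least 1, and*
$$s=p_a+p_o-W_A-W_B,\qquad 0\le p_o-\min\Big(W_B,\frac{W_A+W_B}{\lambda+1}\Big)\le s .$$

*Proof.* The identity is conservation of money. Let $s_o$ be the players' spending on $o$, and put $t=(p_a+p_o)/(\lambda+1)$. If $B$ buys both goods, then $p_o=t$. If it buys only $o$, then $p_o=s_o+W_B\le t$. If it buys only $a$, then $p_o=s_o\ge t$.

So $p_o$ is the median of $s_o$, $t$ and $s_o+W_B$. These exceed $0$, $(W_A+W_B)/(\lambda+1)$ and $W_B$, respectively, by amounts in $[0,s]$. This proves the inequalities and gives $p_o\ge1$. Lastly, $p_a\ge W_A\ge1$. $\square$

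A gate of weight 1 thus computes $2p_o-W_B=\min(W_A,W_B)$, with error at most $2s$. Moreover, the interference $s$ is itself an affine function of prices, so wages can be made to respond to it.

## 4 Universality of the Consumer Choice Game

A *circuit* is a finite sequence of rational affine combinations and binary minima. Maxima and absolute values can be expressed in this way.

In a *piecewise-linear game* $G$, player $i$ chooses $\alpha_i\in[0,1]^{D_i}$, where the $D_i$ are disjoint, finite and nonempty. Each payoff $f_i(\alpha)$ is given by a circuit. After a positive affine rescaling, we assume $0\le f_i\le1$ on the cube. Let $D=\bigcup_iD_i$ and $d=|D|$. For $j\in D$, we write $\alpha_j$ for the corresponding coordinate.

### 4.1 The economy of a game

Choose an integer $\Lambda\ge1$ with the following property. If the inputs and the results of the minima are perturbed by a total absolute amount $t$, then each $f_i$ changes by at most $\Lambda t/2$. Such a $\Lambda$ is found by propagating absolute values of coefficients through the circuits. Put
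$$\gamma=5k\Lambda d,\qquad M=2k\gamma+1,\qquad K=8kM .$$
We create signal goods in order, and give each the least integer ceiling allowed by (S3).

**Dials.** Each $j\in D$ is a signal good that no sincere class values. We call it a *dial*. Its *reading* is $\xi_j=\min(p_j,1)$.

**Reading the dials.** For each dial, add a gate of weight 1 with incomes $K+Kp_j$ and $2K$. Let $r_j=2p_o/K-3$, where $o$ belongs to this gate. By Lemma 3.2, $r_j=\xi_j$ if the players leave the gate alone. The ceiling of $o$ is $M+2K$, so $-3\le r_j\le2$ on $\mathcal B$.

**Evaluating the circuits.** We represent each intermediate value by an affine function of signal prices, starting with $r_j$ for input $j$. Affine combinations need no new goods. For a minimum of two such functions $\ell,\ell'$, add a gate of weight 1 with incomes $c+\ell$ and $c+\ell'$. Here $c$ is the least integer for which (S1) holds for both; it depends only on earlier ceilings. Represent the minimum by $2p_o-2c-\ell'$. Let $\widetilde f_i$ be the affine function that represents $f_i$.

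We may append further gates whose outputs are unused. This will be needed once, in Section 5.3.

**Paying the players.** Let $s$ be the sum of $p_a+p_o-\ell_A-\ell_B$ over all gates. In equilibrium, $s$ is the players' total spending on gate goods. Define
$$\widetilde\Omega=s+\sum_{j\in D}(p_j-r_j),\qquad \ell_i=\gamma+\sum_{j\in D_i}r_j+\kappa\big(\widetilde f_i+4\Lambda\widetilde\Omega\big).$$
Choose a rational $0<\kappa\le1/(20k\Lambda)$ such that the last term of each $\ell_i$ has absolute value at most 1 on $\mathcal B$. Then $1\le\gamma-3d-1\le\ell_i\le\gamma+2d+1\le2\gamma$ on $\mathcal B$, so (S1) and (S2) hold.

Each step increases bit lengths by at most a fixed polynomial in the size of $G$. The economy is therefore constructed in polynomial time.

The wage of a player refunds the cost of its own dials and pays it according to $G$. It also compensates the player for interference with the computation. To make this precise, define the *excess*
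$$\Omega=s+\sum_{j\in D}(p_j-\xi_j)\ \ge 0 .$$
The players' total spending on signal goods is $\Omega+\sum_j\xi_j$.

**Lemma 4.1.** *For all reports, every SM equilibrium satisfies*
$$\kappa\Omega\ \le\ W_i-\Big(\gamma+\sum_{j\in D_i}\xi_j+\kappa f_i(\xi)\Big)\ \le\ \frac{\Omega}{2k}. \tag{2}$$
*In particular, $W_i\ge\gamma$.*

*Proof.* By Lemma 3.2, the numbers $r_j-\xi_j$ are nonnegative, and their sum is at most $2s/K\le\Omega/(4k)$. Hence $\Omega/2\le\widetilde\Omega\le\Omega$.

The errors at the inputs and at the minima total at most $2s$, so $|\widetilde f_i-f_i(\xi)|\le\Lambda\Omega$. It follows that $\widetilde f_i+4\Lambda\widetilde\Omega-f_i(\xi)$ lies between $\Lambda\Omega$ and $5\Lambda\Omega$. Now use $W_i=\ell_i(p)$ and $5\kappa\Lambda\le1/(4k)$. $\square$

### 4.2 Payoffs under arbitrary reports

For a report $u_i$ with $u_{iz}>0$, call $\beta_{ig}=u_{ig}/u_{iz}$ its *bid* for good $g$. The strategy of $G$ that it *encodes* is
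$$\sigma(u_i)=\big(\min(\beta_{ij},1)\big)_{j\in D_i}.$$
If $u_{iz}=0$, put $\sigma(u_i)=0$.

In the other direction, let $0\le\delta<1$. The *plain report* $\tau^\delta(\alpha_i)$ is 1 on $z$, is $\max(\alpha_j,\delta)$ on each $j\in D_i$, and is $\delta$ elsewhere. We write $\tau=\tau^0$, so that $\sigma(\tau(\alpha_i))=\alpha_i$.

A player is *steady* in an SM equilibrium if $z$ is among its best goods. We use three facts.

- A player with $u_{iz}>0$ spends on $g$ only if $p_g\le\beta_{ig}$.
- A player who is not steady buys no $z$, and has payoff 0.
- A steady player has $\beta_{ig}\le p_g$ for all $g$. So if all players are steady, the price of each dial is the highest bid for it, and only highest bidders spend on it.

We first bound what can be earned against plain reports.

**Lemma 4.2.** *Suppose each opponent $l$ of player $i$ reports $\tau^\delta(\alpha_l)$, where all coordinates of $\alpha_l$ are at least $\delta$. Let $i$ report any $u_i$, and put $\alpha_i=\sigma(u_i)$. Let $t$ be the number of coordinates of $\alpha_i$ that are at most $\delta$. Then in every SM equilibrium,*
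$$b_i\le\gamma+\kappa f_i(\alpha)+2\delta t .$$
*Suppose further that $u_i=\tau^\delta(\alpha_i)$, and that either $\delta=0$ or all coordinates of $\alpha$ exceed $\delta$. Then the dial prices equal $\alpha$, the excess is zero, and $b_i=\gamma+\kappa f_i(\alpha)$.*

*Proof.* Gate goods and staples cost at least 1. So a player with a plain report spends only on $z$ and on dials, and spends at most $d<\gamma$ on dials. It is therefore steady. We may assume that $i$ is steady too.

Player $i$ pays all of $s$. On a dial $j\notin D_i$ it pays at least $p_j-\alpha_j$. On its own dials with $\alpha_j>\delta$ it pays $p_j$, and there $\xi_j=\alpha_j$. Its other $t$ dials have $\alpha_j\le p_j\le\delta$.

Put $R=\sum_{j\notin D_i}(\xi_j-\alpha_j)\ge0$. Then $i$ spends at least $\sum_{j\in D_i}\xi_j+\Omega+R-\delta t$ on goods other than $z$, and $\|\xi-\alpha\|_1\le R+\delta t$. By (2),
$$b_i\le\gamma+\kappa f_i(\alpha)+\kappa\Lambda(R+\delta t)-R+\delta t .$$
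This gives the first claim, since $\kappa\Lambda\le1$.

In the second case $s=0$, and each player pays exactly $\alpha_j$ for each of its own dials. The payoff follows from (2). $\square$

Now fix an arbitrary profile $u$ and an SM equilibrium for it, and let $\alpha=\sigma(u)$. If all players are steady, then $\xi\ge\alpha$. In that case we measure outbidding by
$$\Delta_i=\sum_{j\in D_i}(\xi_j-\alpha_j),\qquad\Delta=\sum_i\Delta_i .$$

**Lemma 4.3.** *If some player is not steady, then $\sum_ib_i\le k\gamma-1$. If all are steady, then*
$$\sum_ib_i\le k\gamma+\kappa\sum_if_i(\alpha)+\kappa k\Lambda\Delta-\Omega/2 .$$

*Proof.* Write the players' total spending on goods other than $z$ as $V+\sum_j\xi_j$. Then $V\ge\Omega$, and summing (2) gives
$$\sum_ib_i\le k\gamma+\kappa\sum_if_i(\xi)-V/2 .$$
If some player is not steady, then $V\ge\gamma-d\ge4$, while $\kappa\sum_if_i(\xi)\le1$. Otherwise use $\|\xi-\alpha\|_1=\Delta$. $\square$

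The next lemma limits how far a deviation can be punished, by the opponents' bids or by the selection.

**Lemma 4.4.** *Let player $i$ switch from $u_i$ to $\tau^\delta(\alpha_i')$. In every resulting SM equilibrium, its payoff satisfies $b_i'\ge\gamma-n\delta$. If all players were steady before the switch, then*
$$b_i'\ge\gamma+\kappa f_i(\alpha_i',\alpha_{-i})-\kappa\Lambda\Delta-2n\delta. \tag{3}$$
*If moreover $\alpha_i'=\alpha_i$, then $3\kappa k\Lambda\Delta_i$ may be added to the right side of (3).*

*Proof.* Let $\xi'$ and $\Omega'$ refer to the new equilibrium. Player $i$ spends at most $\min(\xi_j',\alpha_j')+\delta$ on each $j\in D_i$, and at most $\delta$ on every other good except $z$. Put $R=\sum_{j\in D_i}(\xi_j'-\alpha_j')^+$. By (2),
$$b_i'\ge\gamma+\kappa f_i(\xi')+\kappa\Omega'+R-n\delta. \tag{4}$$
This proves the first claim.

Suppose all players were steady before the switch. Then no bid for a staple exceeds its fixed price, either before or after the switch. There are two cases.

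*Some player is not steady after the switch.* That player buys no staple, so it spends its whole income on signal goods. Hence
$$\Omega'\ge\gamma-d\ge1+3k\Lambda d\ge f_i(\alpha_i',\alpha_{-i})+3k\Lambda\Delta_i .$$
Both remaining claims follow from (4).

*All players are steady after the switch.* Dial prices are again highest bids. So $\xi_j'\ge\alpha_j'$ for $j\in D_i$, and $\alpha_j\le\xi_j'\le\xi_j+\delta$ for $j\notin D_i$. Therefore
$$f_i(\xi')\ge f_i(\alpha_i',\alpha_{-i})-\Lambda(R+\Delta+d\delta).$$
Substituting in (4) gives (3), with $(1-\kappa\Lambda)R$ to spare.

If $\alpha_i'=\alpha_i$, the opponents who outbid $i$ still make the same bids, so $R\ge\Delta_i$. The last claim follows because $1-\kappa\Lambda\ge3\kappa k\Lambda$. $\square$

### 4.3 The equivalence of equilibria

We apply $\sigma$ and $\tau^\delta$ to mixed strategies by taking image measures.

**Theorem 4.5 (Universality).** *Given a $k$-player piecewise-linear game $G$, one can construct in polynomial time an economy with a square triangular technology, $k$ players and all other classes sincere, in which every profile of reports has an SM equilibrium. For every selection, the following hold.*

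1. *The profile $\tau(\alpha)$ pays player $i$ exactly $\gamma+\kappa f_i(\alpha)$.*
2. *Under either convention on reports, if $\mu$ is a Nash equilibrium of the CCG, then $\sigma(\mu)$ is a Nash equilibrium of $G$. The expected payoffs are $\gamma+\kappa\,\mathbb Ef_i$. Almost surely the dial prices equal $\sigma(u)$, and the players spend nothing on gates.*
3. *If $\nu$ is a Nash equilibrium of $G$, then $\tau(\nu)$ is a Nash equilibrium with nonnegative reports.*
4. *If, in addition, no best reply to $\nu$ has a zero coordinate, then $\tau^\delta(\nu)$ is a Nash equilibrium with positive reports for all small $\delta>0$.*

*Proof.* Existence of SM equilibria is Proposition 3.1. Parts 1 and 3 follow from Lemma 4.2 with $\delta=0$.

For part 2, define $\Psi(u)=\kappa k\Lambda\Delta+\Omega/2$ if all players are steady in the selected equilibrium, and $\Psi(u)=1$ otherwise. Lemmas 4.3 and 4.4 give, for every $u$ and every $\delta\in(0,1)$,
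$$\sum_i\Big[b_i\big(\tau^\delta(\sigma(u_i)),u_{-i}\big)-b_i(u)\Big]\ \ge\ \Psi(u)-2kn\delta .$$
Drawing $u_i$ from $\mu_i$ and reporting $\tau^\delta(\sigma(u_i))$ is a legal deviation under both conventions. So the left side has nonpositive expectation. Letting $\delta\to0$ gives $\mathbb E\Psi=0$.

Hence, almost surely, all players are steady and $\Delta=\Omega=0$. This proves the claim about dials and gates.

Next, apply (3) and let $\delta\to0$. For every $\alpha_i'$,
$$\mathbb Eb_i\ge\gamma+\kappa\,\mathbb Ef_i(\alpha_i',\alpha_{-i}). \tag{5}$$
Averaging over $\alpha_i'\sim\sigma(\mu_i)$ gives $\mathbb Eb_i\ge\gamma+\kappa\,\mathbb Ef_i(\alpha)$. Lemma 4.3 gives the reverse inequality for the sum over $i$. So equality holds for each $i$, and (5) says that $\sigma(\mu)$ is a Nash equilibrium of $G$.

For part 4, continuity and compactness give $\delta_0,c>0$ such that any strategy with a coordinate at most $\delta_0$ earns at least $c$ less than a best reply to $\nu$. In particular, $\nu$ gives such strategies probability zero. Take $0<\delta<\min(\delta_0,1)$ with $2\delta d\le\kappa c$. By Lemma 4.2, the profile $\tau^\delta(\nu)$ pays $\gamma+\kappa\,\mathbb Ef_i$, and no report earns more. $\square$

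### 4.4 Illustration: games on boxes

It is convenient to allow strategy sets other than cubes. A *box* is a product of closed rational intervals, which may be single points.

**Lemma 4.6.** *Let each $\mathcal A_i\subseteq[0,1]^{D_i}$ be a finite union of disjoint boxes. Suppose payoffs are given by a circuit on each product of these boxes. Up to rescaling, this game extends effectively to a piecewise-linear game in which each strategy outside $\mathcal A_i$ is strictly dominated by one in $\mathcal A_i$.*

*Proof.* The $\ell_1$-distance to a finite union of boxes is computed by a circuit. Let $f_i^C$ be the given circuit on the product box $C$, and put
$$\hat f_i(\alpha)=\max_C\big(f_i^C(\alpha)-L\operatorname{dist}(\alpha,C)\big).$$
The boxes $C$ are a positive distance apart. So for large $L$, the function $\hat f_i$ agrees with the given payoffs.

Now let $f_i=\hat f_i-L'\operatorname{dist}(\alpha_i,\mathcal A_i)$, where $L'$ exceeds a Lipschitz constant of $\hat f_i$. Moving $\alpha_i\notin\mathcal A_i$ to a nearest point of $\mathcal A_i$ strictly increases $f_i$, whatever the others do. Suitable $L,L'$ can be computed from the data. $\square$

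For example, place the strategies of a finite game with rational payoffs at distinct points of $(0,1]$. By Theorem 4.5, under either convention, $\sigma$ maps the Nash equilibria of the CCG onto those of the finite game. Matching pennies thus gives an economy with no pure Nash equilibrium under any selection.

**Corollary 4.7.** *With two players, nonnegative reports and any selection, deciding whether the CCG has a pure Nash equilibrium is $\Sigma_2^p$-hard.*

*Proof.* The problem is $\Sigma_2^p$-complete for two-player games whose strategies are bit strings and whose payoffs are given by Boolean circuits [18]. Replace AND and NOT by $\min$ and $1-x$, and read the output bits as a binary number. Subtract a large multiple of $\sum_{j\in D_i}\min(\alpha_j,1-\alpha_j)$, as in Lemma 4.6. Then apply Theorem 4.5, noting that $\sigma$ and $\tau$ preserve pure strategies. $\square$

## 5 Undecidability

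We now construct a two-player game whose equilibria reveal whether a machine halts, and then pass to the economy. The affine encoding of machines is standard; see [12]. Forcing a mixed strategy through the opponent's choice of a test is an idea from the theory of games on the square [11]. The use of a default equilibrium follows [10, 5].

### 5.1 A machine as a game

A two-counter machine has states $1,\dots,r$, with $r\ge2$. It starts in state 1 and halts in state $r$. Each step depends on the state and on which counters are zero. It sets a new state and changes each counter by $-1$, $0$ or $1$, never decreasing a zero. There is a fixed such machine for which halting, as a function of the initial counters, is undecidable [13].

Encode state $i$ with counters $c_1,c_2$ as the point $(i/r,2^{-c_1},2^{-c_2})$. The non-halting configurations lie in
$$\mathcal X=\{1/r,\dots,(r-1)/r\}\times\big([0,\tfrac12]\cup\{1\}\big)^2 ,$$
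and the halting ones do not. The set $\mathcal X$ is a finite union of disjoint boxes.

On each box, a step of the machine sets the first coordinate to a constant and multiplies each of the others by $\frac12$, $1$ or $2$. Doubling occurs only on $[0,\frac12]$. This defines a map $F:\mathcal X\to[0,1]^3$ that is affine on each box. Let $x^0,x^1,\dots$ be the encoded run.

A *test* is a pair $\theta=(\omega,y)\in\{-1,1\}\times[0,1]^3$. Define
$$\varphi_y(x)=\max(0,\,x_1-y_1,\,x_2-y_2,\,x_3-y_3),$$
$$\pi(x,\theta)=\omega\Big(\varphi_y(x)-\tfrac12\varphi_y(x^0)-\tfrac12\varphi_y(F(x))\Big).$$

**Lemma 5.1.** *The machine runs forever if and only if some probability measure $\rho$ on $\mathcal X$ satisfies $\int\pi(x,\theta)\,d\rho\ge0$ for every test. For such a $\rho$, all these integrals are zero.*

*Proof.* Consider the signed measure
$$\zeta=\rho-\tfrac12[x^0]-\tfrac12F(\rho)$$
on $[0,1]^3$, where $[x]$ is the unit mass at $x$. Its total mass is zero. Since both signs $\omega$ are available, the condition says that $\int\varphi_y\,d\zeta=0$ for all $y\in[0,1]^3$.

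If the machine runs forever, take $\rho=\sum_{t\ge0}2^{-t-1}[x^t]$. Then $\zeta=0$.

Conversely, suppose the integrals vanish. They then vanish for all $y\ge0$, because truncating $y$ at 1 does not change $\varphi_y$ on the cube. As $t\downarrow0$, the functions $(\varphi_y-\varphi_{y+(t,t,t)})/t$ lie in $[0,1]$ and converge pointwise to the indicator of $\{x\not\le y\}$. By dominated convergence this set has $\zeta$-measure zero, and hence so does its complement $\{x\le y\}$. These sets determine a measure, so $\zeta=0$.

It follows that $\rho(\{x^0\})\ge\frac12$, and that $\rho(\{F(x)\})\ge\frac12\rho(\{x\})$ for $x\in\mathcal X$. By induction, every configuration of the run has positive mass, and so lies in $\mathcal X$. The machine never halts. $\square$

Define a two-player game by the following table.

| | Test$(\theta)$ | Stop |
|---|---|---|
| Run$(x)$, $x\in\mathcal X$ | $\pi(x,\theta),\ -\pi(x,\theta)$ | $-1,\ 0$ |
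| Wait | $0,\ -1$ | $0,\ 0$ |
| Quit | $-1,\ -1$ | $1,\ 0$ |

**Proposition 5.2.** *The pair (Quit, Stop) is a Nash equilibrium. If the machine halts, it is the only one. If the machine runs forever, there is also a Nash equilibrium in which player 1 always plays Run, and Quit is not a best reply.*

*Proof.* The first claim is read from the table. In any Nash equilibrium, let $a$ be the probability of Run and $b$ the probability of Test. If $a=0$, then Stop is the only best reply, and the equilibrium is (Quit, Stop).

Suppose $a>0$. Wait guarantees 0, so Run earns at least 0 on average, and hence $b>0$. Stop guarantees 0, so Test also earns at least 0 on average. Let $\bar\pi$ be the mean of $\pi$ given Run and Test. Then
$$b\bar\pi\ge1-b,\qquad -a\bar\pi\ge1-a .$$
These force $\bar\pi=0$ and $a=b=1$. No test can then give player 2 a positive payoff. By Lemma 5.1, the machine runs forever.

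If the machine does run forever, let player 1 use the measure $\rho$ of Lemma 5.1. Every strategy of player 2 then earns 0. Let player 2 use a test with $y=(1,1,1)$, for which $\pi$ is identically zero. Run and Wait then earn 0, and Quit earns $-1$. $\square$

Place the strategies in $[0,1]^4$ as follows, where $\mathbf 1=(1,1,1)$:
$$\mathrm{Run}(x)=\Big(1,\frac{\mathbf 1+x}{2}\Big),\qquad \mathrm{Wait}=\big(\tfrac12,\mathbf 1\big),\qquad \mathrm{Quit}=(0,\mathbf 1),$$
$$\mathrm{Test}(\omega,y)=\Big(\frac{3+\omega}{4},\frac{\mathbf 1+y}{2}\Big),\qquad \mathrm{Stop}=\big(\tfrac14,\mathbf 1\big).$$
Only Quit has a zero coordinate. Let $G$ be the extension given by Lemma 4.6. It has the same Nash equilibria as the table, and the same best replies to them.

The initial counters affect only the numerical constants in the circuits of $G$. For a fixed machine, the number of classes and goods in the resulting economy is therefore fixed.

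### 5.2 Existence of Nash equilibria

**Theorem 5.3.** *Consider the CCG with two players, all other classes sincere, and positive reports. It is undecidable whether a mixed Nash equilibrium exists. This holds for a fixed number of classes and goods, for triangular technologies, and on instances where the answer is the same for every selection.*

*Proof.* Apply Theorem 4.5 to $G$.

If the machine runs forever, take the second equilibrium of Proposition 5.2. No best reply to it has a zero coordinate. Part 4 of the theorem gives a Nash equilibrium of the CCG.

If the machine halts, part 2 shows that in any Nash equilibrium the report of player 1 encodes Quit almost surely. But a positive report encodes a strategy with positive coordinates. So there is no Nash equilibrium. $\square$

### 5.3 Redistribution of wages

Theorem 5.3 uses the positivity of reports. With zeros allowed, these economies always have the equilibrium that encodes (Quit, Stop). What consumer choice can achieve is nevertheless still undecidable, and by a wide margin.

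**Theorem 5.4.** *Fix a rational $\varepsilon\in(0,\frac12)$. From a two-counter machine and its input, one can construct an economy with a triangular technology, two players, all other classes sincere, and a distinguished class $L$. With nonnegative reports and any selection, the CCG has a Nash equilibrium, and the following hold.*

1. *Under sincere reports, $L$ receives less than a fraction $\varepsilon$ of total income.*
2. *If the machine halts, then in every Nash equilibrium $L$ almost surely receives less than a fraction $\varepsilon$.*
3. *If the machine runs forever, then in some mixed Nash equilibrium $L$ almost surely receives more than a fraction $1-\varepsilon$.*

*No algorithm distinguishes the last two cases, even for a fixed number of classes and goods.*

*Proof.* Let $j$ be the first dial of player 1. In the economy of $G$, append a gate of integer weight $\lambda$ with incomes
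$$W_A=1+\lambda^2p_j,\qquad W_B=\lambda .$$
This does not change $M$, and $\kappa$ is chosen afterwards. Let $o$ be the second good of this gate. Its ceiling is $M+\lambda$. If the players spend nothing on gates, Lemma 3.2 gives $p_o=1$ when $p_j=0$, and $p_o=\lambda$ when $p_j=1$.

Take $L=S_o$, and let $Q=Q_o$ grow while the wage scheme stays fixed. By Proposition 3.1, class $L$ earns $p_oQ+O(1)$. Total income equals the value of output. The good $e_o$ contributes $(2M+\lambda)Q$, the good $z$ contributes $MQ+O(1)$, and the rest contribute $O(1)$. So, uniformly over reports, the share of $L$ is
$$\frac{p_o}{\lambda+3M}+O(1/Q).$$
Choose $\lambda$, and then $Q$, so that the share is below $\varepsilon$ when $p_o=1$ and above $1-\varepsilon$ when $p_o=\lambda$. All the bounds are computable.

The sincere profile is $\tau(0)$, which proves part 1. If the machine halts, Proposition 5.2 and Theorem 4.5(2) show that in every Nash equilibrium, almost surely, $p_j=0$ and the players spend nothing on gates. This proves part 2.

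Theorem 4.5(3) carries both equilibria of Proposition 5.2 into the CCG. The first always exists. The second exists when the machine runs forever, and has $p_j=1$ and no spending by players on gates. This proves existence and part 3. $\square$

Multiplying a row of $T$ and the matching entry of $Y$ by a positive constant changes no income. We may therefore take $L$ to make up a fraction $1-\varepsilon$ of the labor force. The undecidable question is then whether a poor majority can obtain its proportional share of income in some Nash equilibrium.

## 6 Conclusion

With a few strategic classes and a sincere remainder, the loop from spending to wages can reproduce any rational piecewise-linear game on cubes. With two such classes, there is no computable criterion for the existence of a mixed Nash equilibrium under positive reports. Under nonnegative reports, there is none for whether some mixed Nash equilibrium redistributes income. Triangular technologies suffice, and no rule of selection changes these conclusions.

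These are worst-case statements about exact equilibria of specially built economies. They do not say that typical economies are hard to analyze, and they do not cover approximate equilibria. They do show that a general method for finding the equilibrium outcomes of consumer campaigns must restrict the economy or relax the solution concept.

Two questions remain open. Our proof uses the sincerity of the public and of the gate classes, so existence when every class is strategic is not settled. It also uses goods made jointly by several classes. We do not know whether undecidability persists when each good needs only one kind of labor, which is the case of linear exchange markets.

**Keywords:** closed economy, wages, consumer choice, Fisher markets, Nash equilibrium, universality, undecidability

## A Section 3 details

### A.1 Existence in Proposition 3.1

Fix the reports. Let $J$ be the set of signal goods that some class values. Give the other signal goods price zero, and give the staples the prices $P$.

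For small $\epsilon>0$, let the remaining prices range over $\prod_{j\in J}[\epsilon,H_j]$. At such prices, each programmed class $h$ has a set of optimal bundles of staples and goods in $J$, for the budget $\ell_h(p)$. This set is nonempty, compact and convex, and is upper hemicontinuous in $p$. By Kakutani's theorem, there are prices $p$ and optimal bundles $x_h$ such that $p$ maximizes
$$\sum_{j\in J}p_j\Big(\sum_hx_{hj}-1\Big)$$
over this range of prices.

If the demand for $j$ exceeded 1, then $p_j=H_j$, and more than $H_j$ would be spent on $j$. This contradicts (S2) and (S3). So class $h$ buys at most one unit of each signal good, and at most $\overline W_h$ units of staples.

Its utility is therefore bounded independently of $\epsilon$. Its budget is at least 1, so its bang-per-buck is bounded too. Every $j\in J$ is valued by a programmed class, and hence $p_j\ge\epsilon_0$ for some $\epsilon_0>0$ independent of $\epsilon$. Take $\epsilon<\epsilon_0$. Demand below 1 would force $p_j=\epsilon$, so the demand for each $j\in J$ is exactly 1.

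Now set
$$q=q^*,\qquad w_Z=1,\qquad w_{S_j}=p_j,\qquad w_{N_j}=H_j-p_j,\qquad w_h=\ell_h(p).$$
All labor is employed, and every price equals cost. The players spend less than $M$, so they buy less than $q^*_g$ of each staple.

The value of output equals total income. So the value of the remaining staples equals the income of the public, which is indifferent among them. Divide these staples among the public classes in proportion to income, and assign the free signal goods arbitrarily. The result is an SM equilibrium. $\square$
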